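\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\fas}{\operatorname{fas}}

\begin{document}

\title{Car Resequencing with Makespan Minimization:\\ A Complexity Dichotomy and Hardness of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{\textit{Problem definition}:} A sequence of cars must be reordered as quickly as possible in a buffer with $\ell$ forward lanes and one return lane (RL), each of capacity $q$. Guo and C\^ot\'e proved strong NP-completeness by a reduction in which both $\ell$ and $q$ grow and the RL is closed. We ask what happens when either dimension is fixed, when the RL is open, and when an approximate solution suffices. \textbf{\textit{Methodology/results}:} We classify every case obtained by fixing $\ell$, $q$, or both. The problem is strongly NP-complete for each fixed $\ell\geqslant1$ and for each fixed $q\geqslant2$. It is polynomial if $q=1$ or if both are fixed. Closing the RL changes only the case $\ell=1$. Even with one forward lane, the makespan is NP-hard to approximate within any constant below 2 and, under the Unique Games Conjecture, within any constant. \textbf{\textit{Managerial implications}:} Neither few lanes nor short lanes alone make optimal scheduling tractable. A buffer without an RL may also be able to produce a sequence without being able to attain the known lower bound on its makespan.
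\end{abstract}

\section{Introduction}\label{sec1}

Consecutive shops of a car plant prefer different production sequences, so cars are reordered in buffers between them. A \textit{mix bank} (MB) is a buffer made of parallel \textit{first-in-first-out} (FIFO) lanes. An MB-RL has an additional \textit{return lane} (RL) that carries cars from the exit back to the entrance. \citet{guo} introduce the \textit{car resequencing problem with makespan minimization} (CRSP-MS), which asks for the fastest way to turn one given sequence into another in such a buffer.

Their main theorem states that the CRSP-MS is strongly NP-complete, even if no car enters the RL. It leaves three questions. First, the reduction needs both many lanes and long lanes. Second, it closes the RL by assumption. This restricts the schedules rather than the instances, so the argument does not cover the problem in which the RL may be used. Third, it gives no lower bound on approximation with an open RL.

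We address all three. Table \ref{tab1} gives the complexity for every fixed number $\ell$ of forward lanes and every fixed capacity $q$, with the RL closed or open. We further show that a single forward lane and the RL already make approximation hard. As a by-product, we find the exact thresholds at which feasibility for an MB becomes NP-complete: three lanes, or capacity two.

\begin{table}[ht]
\centering
\caption{Complexity of the CRSP-MS by Buffer Dimension\label{tab1}}
\begin{tabular}{lll}
\toprule
Fixed dimension & RL closed & RL open\\
\midrule
$\ell=1$ & polynomial & strongly NP-complete\\
any $\ell\geqslant2$ & strongly NP-complete & strongly NP-complete\\
$q=1$ & polynomial & polynomial\\
any $q\geqslant2$ & strongly NP-complete & strongly NP-complete\\
both $\ell$ and $q$ & polynomial & polynomial\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec2} discusses earlier work. Section \ref{sec3} gives the model and the main results. Section \ref{sec4} outlines the three reductions, and Section \ref{sec5} concludes. Complete proofs are in the supplement that follows the references.

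\section{Literature Review}\label{sec2}

\citet{boysen} survey resequencing on assembly lines. We discuss only complexity results.

Without capacities, $\ell$ parallel queues can sort a permutation exactly when it has no decreasing subsequence of length $\ell+1$ \citep{even,tarjan}. \citet{karrenbauer} determine how much disorder fewer queues can remove. With capacities, and with all cars stored at once, lane assignment is bounded coloring of a permutation graph. \citet{jansen} proves this NP-complete for every fixed class size of at least six. After adding one lane and a last car that must leave first, his theorem gives the entries of Table \ref{tab1} with a closed RL and $q\geqslant6$. His theorem and that of \citet{guo} are the closest earlier results. Bounded coloring with classes of size two is a matching problem, so our reduction for $q=2$ must instead reuse lanes over time.

Two other hardness results have small parameters but concern different models. \citet{eggermont} assemble a train from a depot with two cars on each track. \citet{depian} assign colored edges to two queues, with a total budget for each color in each queue. Their capacities are not limits on simultaneous occupancy. To our knowledge, hardness of the CRSP-MS was not known for any fixed $\ell$ or for $q=2$, and no inapproximability result was known with an open RL.

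We borrow several tools. The reduction for fixed $q$ adapts the way \citet{gjmp} encode products of symmetric groups in circular-arc coloring. The reduction for $\ell=1$ balances a digraph with one extra vertex, as in \citet{perrot}, and uses the classical idea of a rearrangeable switching network. The approximation bounds rest on the results of \citet{bhangale} and \citet{gmr} for maximum acyclic subgraph. The latter assumes the \textit{Unique Games Conjecture} (UGC) of \citet{khot}. OpenAI has recently announced a proof of the UGC \citep[see][]{kozik}. We do not rely on it and keep the UGC as an explicit hypothesis.

\section{The Car Resequencing Problem with Makespan Minimization}\label{sec3}

\subsection{Problem Definition}

We use the model of \citet{guo}, writing $\ell$ and $q$ for their $l^f$ and $\bar q$, and $[n]$ for $\{1,\dots,n\}$. There are $d$ cars. They must leave the upstream shop in the order $\Pi^U=[1,\dots,d]$ and reach the downstream shop in the order $\Pi^D=[\pi_1,\dots,\pi_d]$. Each lane has $q$ cells, which we number in its direction of travel.

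In one \textit{time unit} (TU), each car waits or makes one of the following moves:
\begin{itemize}
\item to the next cell of its lane;
\item from the upstream shop, or from the last cell of the RL, to the first cell of a forward lane;
\item from the last cell of a forward lane to the downstream shop or to the first cell of the RL.
\end{itemize}
Each TU allows at most one move of the second kind and at most one of the third. A cell holds at most one car at each timestamp, but it may be vacated and refilled in the same TU. The buffer is empty at timestamp 0, and a move between $t-1$ and $t$ is said to occur \textit{at} $t$. The \textit{makespan} is the timestamp at which $\pi_d$ reaches the downstream shop. The decision version asks whether a deadline $T$ can be met. The RL is \textit{closed} if no car may enter it, and is \textit{open} otherwise.

Car $k$ \textit{overtakes} car $j$ if $k$ comes after $j$ in $\Pi^U$ and before $j$ in $\Pi^D$. Two cars \textit{conflict} if one overtakes the other. Our main result is the following.

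\begin{theorem}\label{main}
The CRSP-MS is strongly NP-complete
\begin{enumerate}
\item[(i)] for every fixed $\ell\geqslant2$, with the RL open or closed;
\item[(ii)] for every fixed $q\geqslant2$, with the RL open or closed;
\item[(iii)] for $\ell=1$, with the RL open.
\end{enumerate}
It is solvable in polynomial time if $q=1$, if both $\ell$ and $q$ are fixed, or if $\ell=1$ and the RL is closed.
\end{theorem}

In case (iii), approximation is hard as well, even when one lane can hold all the cars.

\begin{theorem}\label{approx}
Consider the CRSP-MS with $\ell=1$, $q=d$, and the RL open. For every constant $\rho<2$, it is NP-hard to find a schedule whose makespan is at most $\rho$ times the minimum. Under the UGC, this holds for every constant $\rho$.
\end{theorem}

The \textit{resequencing feasibility problem} (RSFP) asks whether any schedule exists. \citet{guo} show that it is strongly NP-complete for an MB, again with both dimensions growing. Our constructions sharpen this too.

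\begin{corollary}\label{feas}
The RSFP with an MB is strongly NP-complete for every fixed $\ell\geqslant3$ and for every fixed $q\geqslant2$. It is solvable in polynomial time if $\ell\leqslant2$, if $q=1$, or if both are fixed.
\end{corollary}

\subsection{Timetable Representation}

A car that enters a lane at $a$ and leaves it at $b$ has the \textit{stay} $[a,b)$. The first lemma lets us ignore individual cells.

\begin{lemma}\label{lane}
Stays $[a_i,b_i)$ with $a_1<\dots<a_r$ can be realized in one lane if and only if $b_1<\dots<b_r$, every stay has length at least $q$, and no timestamp belongs to more than $q$ stays.
\end{lemma}

We next describe instances in which the deadline determines all entry and exit times.

\begin{definition}
A \emph{timetable} is a list of $T=n+d$ events, the $t$-th of which is assigned to timestamp $t$. It begins with the \emph{filling}, in which $n$ cars enter one by one. It continues with $d-n$ \emph{exchanges}, in each of which one earlier car leaves and one new car enters. It ends with the \emph{emptying}, in which the remaining $n$ cars leave one by one. The timetable is \emph{rigid} if
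\begin{enumerate}
\item[(R1)] every car stays at least $q$ TUs, and the first car to leave and the last car to enter each stay exactly $q$ TUs;
\item[(R2)] every car of the filling leaves in an exchange.
\end{enumerate}
An assignment of cars to forward lanes is \emph{valid} if conflicting cars receive different lanes and, at each timestamp, every lane has at most $q$ of the cars present.
\end{definition}

A timetable defines the two sequences and the deadline $T$ of a CRSP-MS instance.

\begin{lemma}\label{rigid}
The instance defined by a rigid timetable has a schedule of makespan at most $T$ if and only if the timetable has a valid assignment. No such schedule uses the RL.
\end{lemma}

By (R1), $T$ equals $\max_p(\pi_p+q+d-p)$, which is the lower bound in Section 4.6 of \citet{guo}. Our reductions therefore show that it is NP-complete to decide whether this bound is attained. Part (iii) of the proposition in that section asserts that every instance feasible for an MB attains the bound, which would make the case of two lanes and a closed RL easy. The assertion does not hold in general.

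\begin{example}
Let $\ell=q=2$ and $\Pi^D=[3,1,2,5,4,8,6,7]$, with no RL. The instance is feasible, since $\{1,2,3\}$, $\{4,5\}$, and $\{6,7,8\}$ can be handled one after another. The bound is 12. To attain it, car 8 must enter by timestamp 8, so each car $k$ enters at $k$. Cars 1 and 2 both conflict with car 3 and hence share a lane, which they still fill at timestamp 5. The conflicting cars 4 and 5 are then forced into the other lane. Thus the makespan exceeds 12.
\end{example}

\section{Three Reductions}\label{sec4}

\subsection{A Fixed Number of Forward Lanes}

When two lanes are almost full, a run of entering cars must take the lane that a run of leaving cars frees. A choice of lane can thus be copied from one group of cars to the next, and it can represent a binary variable. Making three groups slightly larger tests whether three variables all have the same value.

\begin{proposition}\label{fixedl}
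For every fixed $\ell\geqslant2$, it is strongly NP-hard to decide whether a rigid timetable has a valid assignment.
\end{proposition}

\subsection{A Fixed Lane Capacity}

When many short lanes are full, a new car inherits the lane of the car it replaces. If two cars are replaced together, their successors may swap lanes. A timetable can thus describe a product of optional transpositions.

\begin{proposition}\label{fixedq}
For every fixed $q\geqslant2$, it is strongly NP-hard to decide whether a rigid timetable has a valid assignment.
\end{proposition}

\subsection{One Forward Lane and the Return Lane}

Our digraphs may have parallel arcs but no loops. In a linear order of the vertices, an arc is \textit{backward} if its head precedes its tail. Let $\fas(G)$ be the least number of backward arcs over all orders of $G$, that is, the size of a minimum feedback arc set.

The \textit{sequence digraph} $H$ of an instance has the cars as vertices, with \textit{upstream arcs} $k\to k+1$ and \textit{downstream arcs} $\pi_p\to\pi_{p+1}$. For $\ell=1$ the buffer is a loop, and each backward arc of $H$ costs one revolution.

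\begin{lemma}\label{loop}
Let $\ell=1$, $q\geqslant d$, and $\pi_1=d$, with the RL open.
\begin{enumerate}
\item[(a)] An order of $H$ with $f$ backward arcs gives a schedule of makespan at most $(2f+1)q+d$.
\item[(b)] A schedule of makespan $\tau$ gives, in polynomial time, an order of $H$ with $f$ backward arcs, where $(2f+1)q<\tau$.
\end{enumerate}
\end{lemma}

Although $H$ consists of only two Hamiltonian paths, it can simulate any digraph with an Euler tour.

\begin{proposition}\label{euler}
Given a digraph $G$ with an Euler tour, one can construct in polynomial time an instance with $\ell=1$ and $q=d$ such that
\begin{enumerate}
\item[(a)] the minimum makespan is at most $4q(\fas(G)+1)$;
\item[(b)] a schedule of makespan $\tau$ gives, in polynomial time, an order of $G$ with fewer than $\tau/(4q)$ backward arcs.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec5}

We have determined the complexity of the CRSP-MS whenever one or both buffer dimensions are fixed. There are two separate sources of hardness. Limited capacity suffices when there are two forward lanes or two cells per lane, whether or not the RL is available. Recirculation suffices when there is one forward lane and ample capacity, and it also makes approximation hard.

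Theorem \ref{approx} applies to any algorithm for the general problem, but its instances have $\ell=1$. The best approximation ratio for a fixed $\ell\geqslant2$, or for a fixed $q\geqslant2$, remains open.

\newpage
\noindent{\Large\bfseries Supplement}
\appendix

\section{Basic Lemmas, Membership in NP, and the Polynomial Cases}\label{appA}

\begin{proof}[Proof of Lemma \ref{lane}]
The conditions are necessary because cars cannot pass each other in a lane, each car visits all $q$ cells, and each cell holds one car.

Conversely, for $t\in[a_i,b_i)$ let $r_i(t)$ be the number of indices $j<i$ with $b_j>t$. Then $r_i(t)\leqslant q-1$. Place the car of stay $i$ in cell
\[
\min\{t-a_i+1,\ q-r_i(t)\}.
\]
This equals 1 at $t=a_i$ and $q$ at $t=b_i-1$. It increases by 0 or 1 in each TU, because the exit times are distinct. Among the cars present at a given time, both terms strictly decrease with $i$. Hence no two cars share a cell.
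\end{proof}

\begin{proof}[Proof of Lemma \ref{rigid}]
In the timetable, car $k$ enters at $k$ and car $\pi_p$ leaves at $n+p$. A valid assignment gives a schedule with these times, by (R1) and Lemma \ref{lane}.

Now take any schedule of makespan at most $n+d$. Car $\pi_1$ reaches the downstream shop no earlier than $\pi_1+q$, which equals $n+1$ by (R1). The $d$ arrivals are distinct, so they occur exactly at $n+1,\dots,n+d$. By (R1) again, car $d$ arrives at $d+q$, so it enters the buffer by timestamp $d$. The entries from the upstream shop therefore occur exactly at $1,\dots,d$.

Suppose a car enters the RL. No car can reach the downstream shop at the same timestamp, so this happens by timestamp $n$, and the car belongs to the filling. It can return to a forward lane only at a timestamp with no upstream entry, hence only after $d$. By (R2), however, it reaches the downstream shop by $d$. This contradiction shows that the RL is unused. By Lemma \ref{lane}, the lanes taken by the cars form a valid assignment.
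\end{proof}

\paragraph{Membership in NP.}
We show that a feasible instance has a schedule of makespan at most $4dq$. If the RL is closed, deleting the TUs in which nothing moves leaves at most $d(q+1)$ TUs.

Suppose the RL is open. Every car overtakes fewer than $(\ell+1)q$ cars, since those cars are all in the buffer when it enters. This is the feasibility condition of \citet{guo}. Call a \textit{turn} one TU in which all cars in one forward lane and in the RL advance around the loop formed by these two lanes. Repeat the following step.
\begin{itemize}
\item If the next car due downstream is in the buffer, bring it to the last cell of a forward lane with fewer than $2q$ turns, and release it.
\item Otherwise, that car overtakes every car in the buffer, so some cell is empty. Bring the gap to the first cell of a forward lane with fewer than $2q$ turns, and admit the next upstream car.
\end{itemize}
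There are $2d$ steps of at most $2q$ TUs each.

In a schedule of makespan at most $4dq$, each car has at most $4d$ stays. The list of stays and their lanes is a certificate of polynomial size. It is verified by checking the transfers and applying Lemma \ref{lane}.

\paragraph{The polynomial cases of Theorem \ref{main}.}
A \textit{state} records how many cars have entered, how many have left, and the occupant of each cell. The two counts determine the set of cars in the buffer. An optimal schedule is a shortest path in the graph whose arcs are the legal one-TU transitions between states.

With $c=(\ell+1)q$ cells, there are at most $(d+1)(c+1)!$ states. Breadth-first search thus takes polynomial time when $\ell$ and $q$ are fixed. If $q=1$, identify states that differ by a permutation of the forward lanes. A state is then determined by the two counts and the occupant of the RL, so there are $O(d^3)$ states, and the search is again polynomial. Both arguments apply with the RL open or closed. Finally, if $\ell=1$ and the RL is closed, the instance is feasible exactly when $\Pi^D=\Pi^U$, and its minimum makespan is then $d+q$.

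\section{Proof of Proposition \ref{fixedl} and Theorem \ref{main}(i)}\label{appB}

We reduce from 2-coloring of 3-uniform hypergraphs, which is NP-complete \citep{lovasz}. Given three-element sets $C_1,\dots,C_M\subseteq[N]$ with $M\geqslant1$, it asks for a vector $x\in\{-1,+1\}^N$ that is constant on no $C_j$. Set
\[
q=6N+2,\qquad w=12N=2q-4.
\]

\paragraph{Construction.}
A \textit{block} consists of two groups of cars. The first group enters before the second and leaves after it, and each group keeps its internal order. Two cars of a block thus conflict exactly when they are in different groups. A \textit{round} consists of $w$ cars with an entering order and a leaving order. We use three types.
\begin{itemize}
\item An \textit{end round} is one block whose first group has $q-4$ cars and whose second group has $q$.
\item In a \textit{plain round}, the cars leave in the order in which they enter.
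\item \textit{Core round} $r\in[2M+1]$ has $N$ blocks of 12 cars, which both enter and leave in the order $1,\dots,N$. Block $i$ has a \textit{positive} and a \textit{negative} group. Their sizes are 7 and 5 if $r=2j$ and $i\in C_j$, and 6 and 6 otherwise. The positive group enters first if $r$ is odd and second if $r$ is even.
\end{itemize}
We take an end round, $w$ plain rounds, the core rounds $1,\dots,2M+1$, another $w$ plain rounds, and an end round, in this order.

The filling consists of $\ell-2$ extra cars, called \textit{blockers}, followed by the first round. Each later round replaces its predecessor in $w$ exchanges, following their respective entering and leaving orders. Just before the last round enters, $\ell-2$ additional exchanges remove the blockers in reverse order of entry and bring in one \textit{substitute} for each. The emptying consists of the last round followed by the substitutes. For fixed $\ell$, there are $O(N(N+M))$ cars.

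\paragraph{Rigidity.}
A car with entering position $i$ and leaving position $j$ in its round stays at least $w+j-i$ TUs, with equality in the two end rounds. We always have $i-j\leqslant q-4$, with equality in the second group of an end round. Every such car therefore stays at least $q$ TUs, and the first car to leave and the last to enter stay exactly $q$. Blockers and substitutes stay more than $w$ TUs. This proves (R1), and (R2) holds by construction.

We will label two lanes $+1$ and $-1$, give each car in them the label of its lane, and let $\Delta$ be the sum of the labels present. When these lanes hold $w=2q-4$ cars in total, their loads are $(w\pm\Delta)/2$. Both loads are then at most $q$ exactly when
\begin{equation}\label{delta}
|\Delta|\leqslant4.
\end{equation}

$\Longrightarrow$ Suppose $x$ is constant on no $C_j$. Give each blocker and its substitute a private lane, and label the two remaining lanes. In block $i$ of every core round, give label $x_i$ to the positive group and $-x_i$ to the negative group. Give opposite labels to the two groups of each end round. Cars of different rounds do not conflict. Hence all conflicts are respected, however the plain rounds are labeled. Capacity is respected during the filling and the emptying, and it remains to ensure \eqref{delta} in between.

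Consider the replacement of block $i$ of core round $r$ by block $i$ of core round $r+1$. The group that leaves first and the group that enters first are both positive or both negative, and their sizes differ by at most one. The leaving and entering labels therefore agree in all but at most one of the 12 exchanges. So $\Delta$ takes only the values that it has just before and just after this replacement. At those moments the labeled cars present form complete blocks from two consecutive core rounds. Hence $\Delta=2\sum_{i\in S}x_i$ for a subset $S$ of a single $C_j$. As $x$ is not constant on $C_j$, \eqref{delta} holds.

To label the plain rounds, view the labels of a round, in entering or leaving order, as a word of length $w$. Call a word \textit{balanced} if its sum is zero. While a round with entering word $u$ replaces one with leaving word $v$, the labels present are a prefix of $u$ and the complementary suffix of $v$. Thus \eqref{delta} holds throughout if $u$ and $v$ differ in at most two positions and one of them is balanced.

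Each word of an end round is two changes away from a balanced word. The words of core rounds 1 and $2M+1$ are balanced. Any two balanced words are joined by at most $w/2$ swaps of opposite letters. Repeating words if necessary, we can therefore label each series of $w$ plain rounds so that \eqref{delta} always holds. The exchanges of the blockers do not change $\Delta$. The assignment is valid.

$\Longleftarrow$ Take a valid assignment. The blockers conflict with one another and with all core cars, so the core cars are confined to two lanes. Label these lanes. The two groups of a core block conflict completely, so each group lies in one lane and their labels are opposite. Let $x_i^r$ be the label of the positive group of block $i$ in core round $r$.

The \textit{core period} runs from the last entry of core round 1 to the last entry of core round $2M+1$. Throughout this period exactly $w$ core cars are present, so \eqref{delta} holds.

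Suppose $x_i^{r+1}\neq x_i^r$. Every group has at least five cars. Each of the first five exchanges that replace block $i$ of round $r$ then changes $\Delta$ by 2, always in the same direction. A total change of 10 contradicts \eqref{delta}. Hence $x_i^r=x_i$ does not depend on $r$. When core round $2j$ has entered completely, $\Delta=2\sum_{i\in C_j}x_i$. By \eqref{delta}, $x$ is not constant on $C_j$.

All numbers in the construction are polynomially bounded. This proves Proposition \ref{fixedl}, and Lemma \ref{rigid} gives Theorem \ref{main}(i). \qed

\section{Proof of Proposition \ref{fixedq} and Theorem \ref{main}(ii)}\label{appC}

For $X\subseteq[m]$, let $S_X$ be the group of permutations of $[m]$ that fix every element outside $X$. Given $X_1,\dots,X_M$ and a permutation $\sigma$, it is NP-complete to decide whether
\begin{equation}\label{word}
\sigma\in S_{X_1}S_{X_2}\cdots S_{X_M}
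\end{equation}
\citep{gjmp}. If $X=\{x,y_1,\dots,y_r\}$, then $S_X=S_{\{x,y_1\}}\cdots S_{\{x,y_r\}}S_{X\setminus\{x\}}$. Applying this repeatedly replaces each set by $O(m^2)$ pairs. We may thus assume that every $X_g$ is a pair. Set $\ell=m+2$.

\paragraph{Construction.}
The \textit{data cars} are the triples $(g,h,i)$ with $0\leqslant g\leqslant M+1$, $h\in[q]$, and $i\in[m]$. Those with the same $g$ and $h$ form \textit{layer} $(g,h)$. There are also auxiliary cars called \textit{guards} and \textit{runners}. Between the operations below, the buffer holds $mq$ data cars, one guard, and $q$ runners.

Let $\mathsf R$ be the exchange that replaces the oldest runner by a new one, and let $\mathsf G$ be the exchange that replaces the guard by a new one. We use three operations.
\begin{itemize}
\item A \textit{check} is the series of exchanges $\mathsf R^{q+1}\,\mathsf G\,\mathsf R^{q+1}\,\mathsf G\,\mathsf R^{q+1}$.
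\item A \textit{single replacement} exchanges one data car for another.
\item A \textit{double replacement} of data cars $u,v$ by $u',v'$ consists of three exchanges. First $u$ leaves and a new guard enters. Then $v$ leaves and $u'$ enters. Finally the old guard leaves and $v'$ enters.
\end{itemize}

The timetable is as follows.
\begin{enumerate}
\item In the filling, the cars $(0,1,i),\dots,(0,q,i)$ enter for $i=1,\dots,m$. They are followed by a guard and $q$ runners. A check comes next.
\item For $g=0,\dots,M$ and, within each $g$, for $h=1,\dots,q$, layer $(g+1,h)$ replaces layer $(g,h)$. This is done by single replacements of $(g,h,i)$ by $(g+1,h,i)$, in decreasing order of $i$. The exception is that, when $g\geqslant1$ and $h=1$, the two indices in $X_g$ are left to the end and handled by one double replacement. Every replacement is followed by a check.
\item In the emptying, the runners leave, oldest first, and then the guard. After that, for $i=1,\dots,m$, the following cars leave:
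\[
(M+1,1,\sigma^{-1}(i)),\ (M+1,2,i),\ \dots,\ (M+1,q,i).
\]
\end{enumerate}
There are $O(q^2m(M+1))$ cars.

\paragraph{Rigidity.}
Every data car and every guard is present during a complete series $\mathsf R^{q+1}$. A runner that leaves in an exchange does so when the $q$-th runner after it enters, so it stays at least $q$ TUs. The first $q$ runners and the last $q$ runners stay exactly $q$ TUs, and they include the first car to leave and the last to enter. This proves (R1), and (R2) holds by construction.

$\Longrightarrow$ Suppose \eqref{word} holds. Choose permutations $\lambda_0=\lambda_1=\mathrm{id}$ and $\lambda_{g+1}\in\lambda_gS_{X_g}$ for $g\in[M]$, with $\lambda_{M+1}=\sigma$. Assign $(g,1,i)$ to lane $\lambda_g(i)$, and assign $(g,h,i)$ to lane $i$ for $h\geqslant2$.

Each of the lanes $1,\dots,m$ receives exactly one car from every layer. Its cars both enter and leave in lexicographic order of $(g,h)$, so they do not conflict. Its car from layer $(g+1,h)$ enters no earlier than its car from layer $(g,h)$ leaves, so its load is at most $q$.

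Assign all guards to lane $m+1$ and all runners to lane $m+2$. Each of these two families leaves in order of entry. At most $2\leqslant q$ guards and at most $q$ runners are ever present. The assignment is valid.

$\Longleftarrow$ Take a valid assignment and consider any check. Let $\gamma$ be the guard brought in by its first $\mathsf G$, and let $\varepsilon$ be the runner that enters next. This runner leaves before the second $\mathsf G$, so $\gamma$ and $\varepsilon$ conflict. Both also conflict with all $mq$ data cars present. Those cars are left with at most $m$ lanes, and therefore
\begin{equation}\label{full}
\text{at every check, the data cars present fill exactly $m$ lanes.}
\end{equation}

Consider the first check. Each layer $(0,h)$ enters in increasing order of $i$ and leaves in decreasing order. Its cars conflict pairwise, so it has one car in each of the $m$ lanes. Number these lanes so that $(0,1,i)$ is in lane $i$. For $h\geqslant2$ and $j<i$, car $(0,1,i)$ overtakes $(0,h,j)$. The car of layer $(0,h)$ in lane $i$ thus has index at least $i$. Since this holds for all $i$, its index is exactly $i$.

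We claim that at every check, for each $h$, the data cars present with second coordinate $h$ occupy lanes $1,\dots,m$, one in each. This holds at the first check. A replacement involves only one value of $h$. Since $q\geqslant2$, each of the lanes $1,\dots,m$ retains a data car during the replacement. By \eqref{full}, these same lanes are full at the next check. The new cars therefore take exactly the lanes of the cars they replace, which proves the claim.

In particular, a single replacement preserves the lane, and a double replacement preserves or swaps two lanes. Hence $(g,h,i)$ is in lane $i$ for all $h\geqslant2$. If $\lambda_g(i)$ denotes the lane of $(g,1,i)$, then $\lambda_1=\mathrm{id}$ and $\lambda_{g+1}\in\lambda_gS_{X_g}$ for $g\in[M]$.

Finally, $(M+1,2,j)$ overtakes $(M+1,1,\sigma^{-1}(i))$ whenever $j<i$. Thus $\lambda_{M+1}(\sigma^{-1}(i))\geqslant i$ for all $i$. This forces $\lambda_{M+1}=\sigma$, so \eqref{word} holds.

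This proves Proposition \ref{fixedq}, and Lemma \ref{rigid} gives Theorem \ref{main}(ii). \qed

\section{One Forward Lane and the Return Lane}\label{appD}

\subsection{Proof of Lemma \ref{loop}}

(a) Let $\varphi(k)\in[d]$ be the rank of car $k$ in the given order. Let $\alpha(k)$ be the number of backward arcs on the upstream path from car 1 to $k$. Let $\beta(k)$ be $\alpha(d)$ plus the number of backward arcs on the downstream path from $\pi_1$ to $k$. Then $\alpha(k)\leqslant\beta(k)\leqslant f$.

Let car $k$ enter at $2q\alpha(k)+\varphi(k)$, circulate without waiting, and reach the downstream shop at $2q\beta(k)+\varphi(k)+q$. At timestamp $t$, its position on the loop of $2q$ cells is $t-\varphi(k)$ modulo $2q$. No two cars therefore share a cell. With one forward lane, this also implies both limits on transfers.

Along a forward upstream arc, $\varphi$ increases. Along a backward one, $2q\alpha$ increases by $2q$ while $\varphi$ decreases by less than $d$. The cars thus enter in the order $\Pi^U$. By the same argument they leave in the order $\Pi^D$. The makespan is at most $(2f+1)q+d$.

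(b) Call each stay in the forward lane a \textit{pass}, and list the passes chronologically. If pass $j$ is not the last pass of its car, let $\nu(j)$ be that car's next pass. Pass $\nu(j)$ starts at least $2q$ TUs after pass $j$. Since both lanes are FIFO, $\nu$ is strictly increasing.

Cut the list greedily, from the left, into maximal segments in which no car occurs twice. Call these \textit{laps} $1,\dots,R$. By maximality, lap $r+1$ starts with $\nu(j)$ for some $j$ in lap $r$. Consecutive laps therefore start at least $2q$ TUs apart, and
\begin{equation}\label{laps}
\tau\geqslant1+2q(R-1)+q.
\end{equation}

If $j$ is in lap $r$ and $\nu(j)$ exists, then $\nu(j)$ is in lap $r+1$. Indeed, it is not in lap $r$. If lap $r+2$ exists, it starts with $\nu(j')$ for some $j'$ in lap $r+1$, and $\nu(j)<\nu(j')$.

It follows that every car of lap $r+1$ that has occurred earlier occurs in lap $r$. As $\nu$ is increasing, these common cars have the same order in both laps. Given an order of the cars seen so far that agrees with each of laps $1,\dots,r$, we can thus insert the new cars so that it also agrees with lap $r+1$. By induction, we obtain an order of all cars that agrees with every lap. Let $f$ be its number of backward arcs in $H$.

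Let $s(k)$ and $e(k)$ be the laps of the first and last pass of car $k$. First passes occur in the order $\Pi^U$. So $s$ never decreases along the upstream path, and it strictly increases along each backward arc of that path. The same holds for $e$ along the downstream path, which begins at car $d$. Hence
\[
f\leqslant(s(d)-1)+(R-e(d))\leqslant R-1.
\]
Together with \eqref{laps}, this gives $(2f+1)q<\tau$. \qed

\subsection{Proof of Proposition \ref{euler}}

\paragraph{Construction.}
Discard isolated vertices, and let $v_1,\dots,v_L$ be the vertex sequence of an Euler tour of $G$. The arcs of $G$ are then $v_i\to v_{i+1}$ for $i<L$. Create a car $(i,j,c)$ for all $i,j\in[L]$ with $v_i=v_j$ and all $c\in[6L]$, and one more car $z$.
\begin{itemize}
\item $\Pi^U$ lists the triples in lexicographic order of $(i,c,j)$, and then $z$.
\item $\Pi^D$ lists $z$, and then the triples in lexicographic order of $(j,c,i)$.
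\end{itemize}
Set $q=d\leqslant6L^3+1$. Lemma \ref{loop} applies to this instance.

In $H$, the cars with first coordinate $i$ form a path of upstream arcs, called \textit{row} $i$. The cars with second coordinate $j$ form a path of downstream arcs, called \textit{column} $j$. Rows and columns are both called \textit{strands}. The \textit{gadget} of a vertex $v$ consists of the rows and columns whose index $i$ satisfies $v_i=v$.

Each arc $v_i\to v_{i+1}$ of $G$ corresponds to two \textit{links} of $H$. One goes from the end of row $i$ to the start of row $i+1$, and the other from the end of column $i$ to the start of column $i+1$. Apart from gadget arcs and links, $H$ has only the two arcs at $z$.

\paragraph{Part (a).}
Order the gadgets according to an optimal order of $G$. Order each gadget lexicographically by $(c,i,j)$, and put $z$ last. All gadget arcs are forward. The backward arcs are $2\fas(G)$ links and the arc leaving $z$. Lemma \ref{loop}(a) gives a makespan of at most $(4\fas(G)+3)q+d=4q(\fas(G)+1)$.

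\paragraph{Part (b).}
We first prove a routing property.
\begin{quote}
For every permutation $\psi$ of the strands of a gadget, the gadget contains arc-disjoint paths leading from the start of each strand $S$ to the end of $\psi(S)$.
\end{quote}
A gadget has at most $2L$ strands, so $\psi$ is a product of fewer than $2L$ transpositions. A transposition of two rows, or of two columns, is a product of three row--column transpositions. Hence $\psi$ results from a sequence of at most $6L$ row--column transpositions. Send one walker along each strand, through the stages $c=1,\dots,6L$. If the $c$-th transposition involves row $i$ and column $j$, the walkers then on these strands trade strands at their common car $(i,j,c)$. Each arc is used by exactly one walker, and the walkers trace the required paths.

Now take a schedule of makespan $\tau$. Lemma \ref{loop}(b) gives an order of $H$, with rank function $\varphi$, that has $f<\tau/(2q)$ backward arcs.

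For each vertex $v$, form a bipartite graph whose two sides are the starts and the ends of the strands in its gadget, one of each per strand. Join a start to an end if the car at the start has larger rank than the car at the end. Let $\mu_v$ be the size of a maximum matching. Extend this matching to a permutation of the strands and apply the routing property. Each of the $\mu_v$ paths between matched pairs ends at a smaller rank than it starts, so it contains a backward arc. The gadget therefore has at least $\mu_v$ backward arcs.

By K\"onig's theorem, the bipartite graph has a vertex cover of size $\mu_v$, which can be found in polynomial time. No uncovered start has larger rank than an uncovered end. We can thus choose a number $\theta_v$ that is at least the rank of every uncovered start and at most the rank of every uncovered end.

\textit{Mark} a link if it is backward, enters a covered start, or leaves a covered end. Each start and each end belongs to at most one link. The number of marked links is therefore at most the number of backward links plus $\sum_v\mu_v$, which is at most $f$. If an arc $u\to v$ of $G$ has an unmarked link $a\to b$, then
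\[
\theta_u\leqslant\varphi(a)<\varphi(b)\leqslant\theta_v.
\]
Sort the vertices of $G$ by $\theta$, breaking ties arbitrarily. Both links of every backward arc are marked, so there are at most $f/2<\tau/(4q)$ backward arcs. \qed

\subsection{Proof of Theorem \ref{main}(iii)}

Deciding whether $\fas(D)\leqslant K$ for a digraph $D$ is NP-complete \citep{karp}. We may assume that $D$ is weakly connected, since identifying one vertex from each component does not change which arc sets are acyclic. Let
\[
\delta=\sum_v\max\{0,\deg^+(v)-\deg^-(v)\}.
\]
If $\delta=0$, let $G=D$. Otherwise, following \citet{perrot}, form $G$ by adding a vertex $o$ with $\delta$ outgoing and $\delta$ incoming arcs, chosen so that every vertex has equal indegree and outdegree. In both cases $G$ has an Euler tour.

Moving the first vertex of an order of $G$ to the end preserves the number of backward arcs, because that vertex has equal indegree and outdegree. Any order can thus be rotated so that $o$ comes first. Its backward arcs are then the $\delta$ arcs into $o$ and the backward arcs of $D$. Consequently, $\fas(G)=\fas(D)+\delta$, and an order of $G$ with $b$ backward arcs gives an order of $D$ with $b-\delta$.

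Apply Proposition \ref{euler} to $G$. By its two parts, $\fas(D)\leqslant K$ if and only if the deadline $4q(K+\delta+1)$ can be met. We may assume that $K$ is at most the number of arcs of $D$, so all numbers are polynomially bounded. Together with Sections \ref{appA}--\ref{appC}, this completes the proof of Theorem \ref{main}. \qed

\subsection{Proof of Theorem \ref{approx}}

The \textit{maximum acyclic subgraph} problem asks for an order of a digraph $D$ with as many forward arcs as possible. If $D$ has $m$ arcs, the optimum is $A^*=m-\fas(D)\geqslant m/2$. We use two known results. For every $\epsilon>0$, it is NP-hard to approximate this problem within $2/3+\epsilon$ \citep{bhangale}. Under the UGC, it is NP-hard to approximate it within $1/2+\epsilon$ \citep{gmr}. Arc weights make no difference here. The optimum is at least half the total weight, so weights can be scaled, rounded, and replaced by polynomially many parallel arcs with arbitrarily small relative loss.

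Suppose the instances in the theorem have a polynomial-time $\rho$-approximation algorithm, where $\rho\geqslant1$. Given $D$, construct $\delta$, $G$, and the CRSP-MS instance as in the preceding proof. The algorithm returns a schedule of makespan at most $4q\rho(\fas(D)+\delta+1)$. Proposition \ref{euler}(b) and a rotation give an order of $D$ with
\[
A_1\geqslant m-\rho\fas(D)-(\rho-1)\delta-\rho
\]
forward arcs.

A second order compensates for the term in $\delta$, by the standard observation that an unbalanced cut gives more than half the arcs. Let $U$ be the set of vertices of $D$ with $\deg^+(v)>\deg^-(v)$. If $y$ arcs enter $U$, then $y+\delta$ arcs leave it. Place $U$ before its complement. Within each part, use the better of an arbitrary order and its reverse. The number of forward arcs is
\[
A_2\geqslant y+\delta+\frac{m-2y-\delta}{2}=\frac{m+\delta}{2}.
\]
The better of the two orders satisfies
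\[
\max\{A_1,A_2\}\geqslant\frac{A_1+2(\rho-1)A_2}{2\rho-1}\geqslant\frac{\rho}{2\rho-1}\,(A^*-1).
\]
Replacing every arc of $D$ beforehand by a large constant number of parallel copies makes the relative effect of the term $-1$ arbitrarily small. The ratio $\rho/(2\rho-1)$ exceeds $2/3$ when $\rho<2$, and it exceeds $1/2$ for every $\rho$. The two cited results give the two assertions. \qed

\section{Proof of Corollary \ref{feas}}\label{appE}

Membership in NP, and the case in which both dimensions are fixed, are covered by Section \ref{appA}.

\paragraph{Hardness.}
Take the timetable of Section \ref{appB} or \ref{appC} and add one forward lane. After every exchange, insert a \textit{probe}, a new car that enters and leaves before the next event. The extended list defines the two sequences of an RSFP instance.

$\Longrightarrow$ If the original timetable has a valid assignment, put all probes in the new lane. Space the original events $q+2$ TUs apart, so that each probe can cross the buffer between two of them. Lemma \ref{lane} gives a schedule.

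$\Longleftarrow$ In any schedule for an MB, conflicting cars take different lanes. A probe overtakes all cars listed as present at its position in the timetable. These cars are therefore in the buffer together when the probe enters. Each lane holds at most $q$ of them, and the probe's lane holds none.

For the construction of Section \ref{appB}, the core cars and the probes of the core period conflict with all blockers, so they are confined to three lanes. At each such probe, the $w$ core cars present lie in two lanes. Two consecutive probes have $w-1>q$ core cars in common, and these must occupy both lanes. The pair of lanes is therefore the same throughout the core period, and \eqref{delta} holds. The rest of the argument in Section \ref{appB} applies unchanged.

For the construction of Section \ref{appC}, consider a check. The cars $\gamma$ and $\varepsilon$ and the probe after the entry of $\varepsilon$ conflict pairwise, and they conflict with all data cars present. They exclude those cars from three of the $m+3$ lanes, so \eqref{full} holds. The rest of the argument in Section \ref{appC} uses only \eqref{full} and the conflicts.

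\paragraph{The cases $q=1$ and $\ell\leqslant2$.}
Feasibility requires that no car overtakes more than $(\ell-1)q$ cars and that the graph of conflicts is $\ell$-colorable. We show that the first condition suffices if $q=1$, and that the two together suffice if $\ell\leqslant2$. These tests take polynomial time.

Handle one car at a time. Release the next car due downstream, say $k$, if it is in the buffer, and otherwise admit the next upstream car. After an admission, every car in the buffer is either $k$ or is overtaken by $k$. If $q=1$, the buffer thus never needs to hold more than $\ell$ cars, so an empty lane is available for each admission. If $\ell\leqslant2$, assign lanes by a proper coloring of the conflicts. The cars overtaken by $k$ avoid its lane and number at most $q$. No lane overflows, and $k$ is at the front of its lane when it is due. \qed

\end{document}
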